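# Safe MPC Alignment Beyond Weighted Features: Optimal Correction Bounds for General Constraints and Fallible Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie et al. bound the number of human directional corrections needed to learn a safety constraint in model predictive control (MPC). Their bound is about $rI$, where $r$ is the number of weights and $I$ is the logarithm of the volume ratio between the hypothesis space and the user's intent set. It requires a single constraint that is affine in the weights, and feedback without errors. We remove both requirements. For any number of nonlinearly parameterized constraints on a robot with $m$ bounded inputs, at most $I/\ln(1+1/m)$ corrections occur. If each correction is wrong with probability at most $\eta<1/(m+1)$, the expected count is at most $I/D(\eta\,\|\,\frac1{m+1})$, where $D$ is binary relative entropy. Both bounds are asymptotically optimal, including the constant. For corrections that are right only on average, we obtain an optimal bound independent of $m$. The robot executes a plan that balances its hypotheses against one another. Committing to one parameter at a time can cost exponentially more, already with two affine constraints.

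**Index Terms.** Learning from human feedback, constraint inference, model predictive control, mistake bounds.

## I. Introduction

A user's idea of safe robot motion seldom reduces to one weighted sum of known features. A drone may have to respect several limits at once, avoid obstacles of unknown position, or use a learned distance field. The user who teaches it will also press the wrong key now and then.

Xie et al. [1] learn a constraint from the directions of human corrections, using each correction to cut a box $\Theta_0\subset\mathbb R^r$ of weights. If the intent set contains a ball of radius $\rho$, their Theorem 1 bounds the number of corrections by

$$\left\lceil\frac{I}{-\ln(1-1/r)}\right\rceil,\qquad I=\ln\frac{\mathrm{Vol}(\Theta_0)}{\tau_r\rho^r},\tag{1}$$

where $\tau_r$ is the volume of the unit ball. They list the affine parameterization and the sensitivity to mistakes among the limitations of their method. Two questions follow. Q1: does a bound like (1) hold for general constraints? Q2: what is the best possible bound when the user errs?

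This paper answers both.

(I) Bound (1) holds for general constraint classes, with $m+1$ in place of $r$ in the denominator. It extends to random and adversarial errors (Theorem 1).

(II) Corrections that are right only on average can be used one sample at a time. For the affine class this is possible with the policies of [1] (Theorem 2).

(III) No learning rule improves on these bounds (Theorem 3). Rules that run one parameter at a time cannot attain them in general (Theorem 4).

Section II reviews earlier work and Section III sets up the problem. Section IV describes the method, Section V states the results, and Section VI discusses their limits. All proofs are in the Appendix.

## II. Related Work

### A. Learning from Human Feedback

Directional corrections were used to learn costs in [2] and constraints in [1], in both cases with affine models. The later work [3] treats nonlinear rewards and false labels. Its feedback consists of preferences, and its query bound is a PAC bound for correct labels that depends on a disagreement coefficient. Our bounds hold for every sequence of states and involve no such coefficient.

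### B. Cutting-Plane Methods

With one affine constraint and exact feedback, the problem is convex feasibility, and the optimal order is $I$; see [7] for recent results. The volume factor $1-1/r$ in [1, Lemma 5] fails for a triangle, where a central cut can keep $5/9$ of the area, and we do not use it. The inscribed ellipsoid does shrink by a constant factor [5], whose sharp value is $\sqrt e/2$ [6]. The best published dimension-free constant we know comes from centroid cuts [4], which give $2.181\,I$. Low-regret versions are studied in [8], and centerpoint cuts for general measures in [9].

These methods need each correction to define a halfspace of parameters. In our setting it may define an arbitrary open set.

### C. Voting and Online Learning

We build on several known ideas.

- Lemma 2(a) adapts Greenberg's theorem on supermajority equilibria [10], its local form [11], and issue-by-issue equilibria [12].
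- The weight updates descend from weighted majority [13] and probabilistic bisection [14]. Noisy corrections on graphs are treated this way in [15].
- Choosing a fixed point so that total weight cannot grow is the idea of defensive forecasting [16].
- Theorem 2(b) combines log-concave density updates [17] with a vector form of the leaky-ReLU loss [18].
- Theorem 3 applies Sperner's lemma to interval partitions, as in fair division [19].
- Theorem 4 is analogous to the lower bound for properly learning two halfplanes [20].

To our knowledge, the resulting correction bounds for general constraints, and their optimality, are new.

## III. Preliminary and Problem Formulation

### A. Safe MPC with General Constraints

A *plan* $U$ is a sequence of $T$ inputs in $\mathbb R^m$. After substituting the dynamics, the cost and constraints at state $x$ are functions $J(x,U)$ and $g^1_\theta(x,U),\dots,g^\ell_\theta(x,U)$. The parameter $\theta$ lies in a compact metric space $\Theta_0$. We assume that these functions and their gradients in $U$ are continuous in $(x,U,\theta)$. No convexity is assumed.

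A plan is *safe* for $\theta$ if all $g^j_\theta<0$. On safe plans, define

$$B(x,U,\theta)=J(x,U)-\gamma\sum_{j}\ln\big(-g^j_\theta(x,U)\big),\qquad\gamma>0.$$

The MPC policy $\pi_\theta$ minimizes $B$.

Plans range over a product $\mathcal U=\prod_t\mathcal U_t$ of nonempty compact convex *blocks*, each of dimension at most $d$. We write $u_t$ for block $t$ of $U$. By default the blocks are the actuator limits at each stage, so $d=m$. Other orthogonal splittings are allowed. Keys acting along orthogonal axes, as in the games of [1], give $d=1$. Corrections to the whole plan give one block with $d=mT$.

### B. Problem Formulation

*1) Intended safety.* The robot has a Borel probability measure $\mu$ on $\Theta_0$. The user has an unknown intent set $\bar\Theta_H$ of positive measure. Put

$$I=\ln\frac1{\mu(\bar\Theta_H)}.$$

For a ball in a box with the uniform measure, this is the $I$ of (1).

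*2) Directional corrections.* A *correction* at $U$ is a block $t$ with a direction $a=v-u_t\ne0$, where $v\in\mathcal U_t$. Thus the user does not push against a saturated actuator. The length of $a$ is ignored. In [1] only the first stage is corrected, whereas we allow any block.

*3) Interaction.* In round $i$ the robot runs a policy $\pi_i$ that maps states to plans. The user either ends the session, or picks a state $x_i$ and corrects $\pi_i(x_i)$. We want to bound the total number $N$ of corrections.

## IV. Overview of Balanced Alignment

### A. Hypotheses on Human Directional Corrections

The directions preferred by $\theta$ at $(x,U)$ are

$$\mathcal E_\theta=\begin{cases}\{-\nabla B(x,U,\theta)\}&\text{if $U$ is safe for }\theta,\\ \operatorname{conv}\{-\nabla g^j_\theta:\ g^j_\theta\ge0\}&\text{otherwise.}\end{cases}$$

The *score* of a correction $(t,a)$ is

$$c(\theta)=\inf_{e\in\mathcal E_\theta}\frac{\langle a,e_t\rangle}{|a|\,|e_t|},$$

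where the ratio is $-1$ if $e_t=0$. We say that $\theta$ *approves* the correction if $c(\theta)>0$. An approved correction lowers $B$ at a safe plan and lowers every violated constraint at an unsafe plan.

Let $c_i$ be the score of the $i$th correction. Let $\mathcal F_{i-1}$ be the history before it, including the event $\{N\ge i\}$. We consider four user models. Each is required for almost every $\theta\in\bar\Theta_H$ and for $i\le N$.

- **(H1) Exact:** $c_i(\theta)>0$.
- **(H2) Random errors:** $\mathbb P(c_i(\theta)\le0\mid\mathcal F_{i-1})\le\eta$.
- **(H3) Adversarial errors:** $c_i(\theta)\le0$ for at most $L$ indices $i$.
- **(H4) Right on average:** $\mathbb E[c_i(\theta)\mid\mathcal F_{i-1}]\ge\Delta$, where $0<\Delta<1$.

The hypotheses of [1] on the vector used for cutting imply (H1). Their inequality is weak, but it is affine in $\theta$ after clearing the denominator. It is therefore strict almost everywhere unless the cut is void, a case that any finite bound must exclude. Unlike [1], we also allow corrections at unsafe plans.

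### B. Main Algorithm: Learning with Balanced Plans

Put $p=1/(d+1)$, and let $\nu$ be a probability measure on $\Theta_0$. A plan is

- *vote-balanced* if $\nu\{c>0\}\le1-p$ for every correction;
- *mean-balanced* if $\int c\,d\nu\le0$ for every correction.

> **Balanced Alignment.** Start with $w_0\equiv1$ and repeat for $i=1,2,\dots$
>
> **Step 1.** Let $\nu\propto w_{i-1}\mu$. At each state, use a plan that is vote-balanced (*vote rule*) or mean-balanced (*mean rule*) for $\nu$.
>
> **Step 2.** Receive a correction.
>
> **Step 3.** Set $w_i=w_{i-1}f_i$. The vote rule with parameter $\eta\in[0,p)$ uses $f_i=\frac{1-\eta}{1-p}$ where $c_i>0$ and $f_i=\frac\eta p$ elsewhere. The mean rule uses $f_i=1+\Delta c_i$.

With $\eta=0$, the vote rule discards the hypotheses that do not approve the correction.

### C. Properties and Geometric Interpretation

**Lemma 1.** *For each block, the score is lower semicontinuous in $(x,U,\theta,a)$, $a\neq0$.*

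**Lemma 2.** *For every state and every Borel probability measure $\nu$, there is (a) a vote-balanced plan and (b) a mean-balanced plan.*

A cutting-plane method seeks a center of the hypothesis space, and a nonconvex hypothesis space may have no useful center. A balanced plan instead puts the origin at the center of the directions that the hypotheses prefer. Within a block these directions have only $d$ coordinates, however complicated the dependence on $\theta$ is.

**Lemma 3.** *Let $\bar\mu$ be $\mu$ conditioned on $\bar\Theta_H$. Under either rule, for all $n\le N$,*

$$\int w_n\,d\bar\mu\le e^I\qquad\text{and}\qquad\sum_{i\le n}\int\ln f_i\,d\bar\mu\le I.\tag{2}$$

## V. Main Results

Write $D(\eta\|p)=\eta\ln\frac\eta p+(1-\eta)\ln\frac{1-\eta}{1-p}$.

### A. Result 1: Finite Convergence for General Constraints

**Theorem 1.** *The vote rule has the following guarantees.*

*(a) Under (H1), with parameter $0$,*
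$$N\le\frac{I}{\ln(1+1/d)}\le(d+1)I.$$

*(b) Under (H2), with parameter $\eta\in(0,p)$,*
$$\mathbb EN\le\frac I{D(\eta\|p)},\qquad \mathbb P(N\ge n)\le e^{I/2}\beta^n,$$
*where $\beta=\sqrt{\eta p}+\sqrt{(1-\eta)(1-p)}<1$.*

*(c) Under (H3), with parameter $p/2$ and without knowledge of $L$,*
$$N\le(2d+1)(I+L\ln3).$$

For scalar inputs or keyboard corrections, (a) gives $N\le1.443\,I$. This is below the centroid bound even for the affine class.

The choice of $\mu$ also allows feature selection. Suppose only $s$ of $r$ features matter, each weight lies in an interval of length $R$, and the intent set contains an $s$-dimensional cube of side $\rho$ on the true support. Choosing the support and then the weights uniformly gives $I\le\ln\binom rs+s\ln(R/\rho)$.

The theorem detects misspecification in finite time. If the count in (a) is exceeded, no set of mass $e^{-I}$ explains the feedback. The tail bound in (b) gives the corresponding statistical test.

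The convergence proof in [1] assumes that corrections continue until the policy is the intended one. The next statement shows that a user can keep correcting until the policy is accurate.

**Proposition 1.** *Fix $\theta^*$ and a compact set $X$ of states. Let $Z\subset X\times\mathcal U$ be the set where $\theta^*$ approves no correction. For each $\varepsilon>0$ there is $\rho>0$ such that, at every pair at distance at least $\varepsilon$ from $Z$, some correction is approved by all $\theta$ within $\rho$ of $\theta^*$.*

*Suppose also that $J$ is strictly convex in $U$, each $g^j_{\theta^*}$ is convex in $U$, every state has a plan safe for $\theta^*$, and there is only one constraint or only one block. Then $Z$ is the graph of $\pi_{\theta^*}$.*

### B. Result 2: Corrections That Are Right on Average

The feedback model of [1] constrains only the mean correction, but its theorem needs that mean to be observed. The next theorem uses one sample per update.

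**Theorem 2.** *(a) Under (H4), the mean rule satisfies*
$$\mathbb EN\le\frac I{D\big(\frac{1-\Delta}2\,\big\|\,\frac12\big)}\le\frac{2I}{\Delta^2}.$$

*(b) Consider the setting of [1]: $\mu$ is uniform on a box, there is one constraint affine in $\theta$, MPC plans are stationary for $B$, and corrections act on the first input of plans that are safe for $\bar\Theta_H$. Suppose (H4) holds with $x_i$ included in $\mathcal F_{i-1}$. Then there is a rule that runs a single policy $\pi_{\theta_i}$ per round and satisfies $\mathbb EN\le CI/\Delta^2$, with $C$ an absolute constant.*

If the user keeps correcting while $\theta_i\notin\bar\Theta_H$, part (b) gives the conclusion of [1]: some $\theta_i$ lies in $\bar\Theta_H$.

### C. Result 3: Optimality

**Theorem 3.** *For all $r,d\ge1$ there is an instance with $\mu$ uniform on $[0,1]^r$, $T=1$, $m=d$, and one constraint that is piecewise linear in $\theta$ (affine if $d=1$), with the following property. For every learning rule, possibly randomized, and every small $\rho$, each statement below holds for some ball $\bar\Theta_H$ of radius $\rho$ and some user.*

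*(a) The user obeys (H2) with a given $\eta\in[0,p)$, and $\mathbb EN\ge(1-o(1))\,I/D(\eta\|p)$ as $\rho\to0$.*

*(b) The user obeys (H2) with $\eta=p$, and $\mathbb EN\ge1/(16d\rho)-1$.*

*(c) The user obeys (H3), and $\mathbb EN\ge\frac12\lfloor(d+1)L/4\rfloor$.*

Since $D(0\|p)=\ln(1+1/d)$, the constants in the bounds on $N$ and $\mathbb EN$ in Theorem 1(a,b) are optimal. The error threshold $1/(d+1)$ is exact, and Theorem 1(c) has the optimal order.

For $d=1$ all scores are $\pm1$, so (H2) with $\eta=(1-\Delta)/2$ implies (H4). Hence Theorem 2(a) is optimal too, and adding inputs with no effect extends this to every $d$.

### D. Result 4: One Parameter at a Time Is Not Enough

**Theorem 4.** *For $r\ge2$ there is an instance with $\Theta_0=[0,1]^r$, $m=T=1$, and $r$ constraints affine in $(U,\theta)$, with the following property. Every rule that runs one policy $\pi_{\theta_i}$, $\theta_i\in\Theta_0$, per round has*
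$$\mathbb EN=\Omega_r\big(\rho^{-(r-1)/2}\big)$$
*for some ball $\bar\Theta_H$ of radius $\rho$ and some user obeying (H1).*

On the same instance, Theorem 1 gives $N\le r\log_2(1/\rho)+O_r(1)$.

## VI. Discussion and Conclusion

### A. Discussion

*1) Emergency stops.* Bound (1) does not count stops. Suppose the constraints are convex in $U$, there is one block, and a known plan $U^0$ is safe for every hypothesis. Each $\theta$ for which $U$ is unsafe then approves $U^0-U$. A stop can be entered as this correction, so Theorem 1 with $d=mT$ bounds stops and corrections together.

*2) Input limits.* The model of [1] has none. If a block is a ball and every hypothesis approves the inward radial direction on its boundary, balanced plans lie in its interior. Every direction in that block is then a permitted correction.

*3) Limitations.* We count corrections and do not bound computation. Lemma 2 uses Brouwer's theorem, and we give no efficient way to find balanced plans. A balanced plan need not be safe for the user during learning. For one affine constraint, exact feedback and $d\ge2$, the centroid bound remains smaller than Theorem 1(a).

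### B. Conclusion

Certifiable alignment does not need a weighted-feature model. For general constraints, the worst-case information gained from one correction is exactly $D(\eta\|\frac1{d+1})$, which depends only on the error rate and the dimension of the correction.

## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Take a convergent sequence of arguments whose scores converge. Choose $e^n$ in the $n$th set $\mathcal E$ attaining the score to within $1/n$. We claim that positive multiples of a subsequence of $e^n$ converge to an element $e$ of the set $\mathcal E$ at the limit.

If the limit plan is safe, this follows from continuity. Otherwise there are two cases.

- Infinitely many plans are unsafe. Their violated constraints are eventually among those violated at the limit, and we pass to a limit of the convex coefficients.
- The plans are eventually safe. Divide $e^n$ by $\gamma\sum_j1/|g^j|$, which tends to infinity. The terms from $J$ and from constraints that stay negative vanish. A subsequence tends to a convex combination of the remaining vectors $-\nabla g^j$.

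If $e_t\ne0$, the cosines converge to the cosine for $e$, which is at least the score at the limit. If $e_t=0$, that score is $-1$. ∎

### B. Proof of Lemma 2

Say that $(t,v)$ *wins* at $U$ if $v\in\mathcal U_t\setminus\{u_t\}$ and the correction $v-u_t$ violates the balance condition in question. By Lemma 1 and Fatou's lemma, each pair wins on a relatively open set of plans.

We first show that, for fixed $U$ and $t$, the point $u_t$ is not a convex combination of winning points $v$.

(a) By Carathéodory's theorem, $d+1$ points would suffice. Each fails to be approved on a set of mass less than $1/(d+1)$, so some $\theta$ approves them all. For $e\in\mathcal E_\theta$, every product $\langle v-u_t,e_t\rangle$ is then positive. This is impossible when the vectors $v-u_t$ average to zero.

(b) For each $\theta$, the map $a\mapsto|a|\,c(\theta)$, extended by $0$ at $a=0$, is either $-|a|$ or an infimum of linear functions. Its integral against $\nu$ is therefore concave. The integral is positive at winning directions and zero at $0$, so $0$ is not in their convex hull.

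Now suppose that some pair wins at every plan. Choose finitely many pairs $(t_k,v_k)$ whose winning sets cover $\mathcal U$, and a subordinate partition of unity $\lambda_k$. Let $U^{(k)}$ be $U$ with block $t_k$ replaced by $v_k$. The continuous map $U\mapsto\sum_k\lambda_k(U)U^{(k)}$ sends $\mathcal U$ to itself, so it has a fixed point by Brouwer's theorem. At that point,

$$\sum_{k:\,t_k=t}\lambda_k(U)(v_k-u_t)=0\quad\text{for every }t.$$

Some block has positive total weight, which contradicts the first part. ∎

### C. Proof of Lemma 3

For the vote rule, let $P=\nu\{c_i>0\}\le1-p$. Then

$$\int f_i\,d\nu=P\,\frac{1-\eta}{1-p}+(1-P)\frac\eta p\le1,$$

because the expression increases in $P$ and equals $1$ at $P=1-p$. For the mean rule, $\int f_i\,d\nu\le1$ by definition. Hence $\int w_n\,d\mu\le1$, which gives the first inequality in (2). Jensen's inequality gives the second. ∎

### D. Proof of Theorem 1

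(a) Here $f_i=1+1/d$ almost everywhere on $\bar\Theta_H$. In particular the total weight stays positive. Apply (2).

(b) The factor for approval is the larger of the two. So (H2) gives $\mathbb E[\ln f_i(\theta)\mid\mathcal F_{i-1}]\ge D(\eta\|p)$ on $\{N\ge i\}$. Taking expectations in (2) at time $\min(N,n)$ yields $D(\eta\|p)\,\mathbb E\min(N,n)\le I$. Let $n\to\infty$.

In the same way, $\mathbb E[f_i(\theta)^{-1/2}\mid\mathcal F_{i-1}]\le\beta$, and so

$$\mathbb E\Big[\mathbf 1_{N\ge n}\int w_n^{-1/2}\,d\bar\mu\Big]\le\beta^n.$$

On $\{N\ge n\}$ the integral is at least $e^{-I/2}$, by (2) and Jensen's inequality. This proves the tail bound.

(c) The factors are $1+\frac1{2d}$ and $\frac12$, and their ratio is at most $3$. By (2), $n\ln(1+\frac1{2d})-L\ln3\le I$ for all $n\le N$. Finally, $\ln(1+\frac1{2d})\ge\frac1{2d+1}$. ∎

### E. Proof of Proposition 1

At a pair outside $Z$, the parameter $\theta^*$ approves the correction toward some $(t,v)$. By Lemma 1, so do all nearby parameters at all nearby pairs. The pairs at distance at least $\varepsilon$ from $Z$ form a compact set, so a finite cover gives $\rho$.

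In the convex case, a safe plan admits no approved correction exactly when it satisfies the first-order condition for $B$ on $\mathcal U$. That plan is the unique minimizer. If $U$ is unsafe and $U^0$ is safe, each violated constraint satisfies

$$\langle U^0-U,\nabla g^j\rangle\le g^j(U^0)-g^j(U)<0.$$

With one block, $U^0-U$ is therefore approved. With one constraint, one of its blocks is approved. ∎

### F. Proof of Theorem 2

(a) By concavity, for $c\in[-1,1]$,

$$\ln(1+\Delta c)\ge\tfrac{1+c}2\ln(1+\Delta)+\tfrac{1-c}2\ln(1-\Delta).$$

The right side is affine and increasing in $c$. At $c=\Delta$ it equals $D(\frac{1-\Delta}2\|\frac12)$, which is at least $\Delta^2/2$ by Pinsker's inequality. Conclude as in Theorem 1(b).

(b) We use Borell's lemma in the following form [21, Theorem 2.4.6]. There is an absolute constant $A\ge1$ such that $(\mathbb E\|X\|^k)^{1/k}\le Ak\,\mathbb E\|X\|$ for every log-concave random vector $X$, every seminorm, and every $k\ge1$. Put $\lambda=\Delta/(16e^2A^2)$.

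Start with $w_0\equiv1$, and let $\theta_i$ be the mean of $\nu\propto w_{i-1}\mu$. At the corrected plan, define

$$F(\theta)=g_\theta\nabla_{u_0}J-\gamma\nabla_{u_0}g_\theta.$$

This map is affine and vanishes at $\theta_i$. On $\bar\Theta_H$ it is a positive multiple of $-\nabla_{u_0}B$, so by (H4) it is not identically zero. Rescale it so that $\int|F|\,d\nu=1$, and normalize $|a_i|=1$. Update by

$$w_i=w_{i-1}e^{\lambda Y_i},\qquad Y_i=\langle a_i,F\rangle-\Delta|F|.$$

Since $Y_i$ is concave, $\nu$ stays log-concave. Also $\int Y_i\,d\nu=-\Delta$ and $|Y_i|\le2|F|$. Borell's lemma and $k^k\le e^kk!$ give

$$\int e^{\lambda Y_i}d\nu\le1-\lambda\Delta+\sum_{k\ge2}(2eA\lambda)^k\le1-\frac{\lambda\Delta}2.$$

The argument of Lemma 3 now shows, for $n\le N$,

$$\frac{n\lambda\Delta}2+\lambda\sum_{i\le n}\int Y_i\,d\bar\mu\le I.$$

Each $Y_i$ is bounded by a deterministic constant depending on $i$. Indeed, by induction $w_{i-1}$ is bounded above and below by such constants, and all norms on affine maps are equivalent.

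On $\bar\Theta_H$ we have $Y_i=|F|(c_i-\Delta)$, and $F$ is $\mathcal F_{i-1}$-measurable. So $Y_i$ has nonnegative conditional mean there. Taking expectations at time $\min(N,n)$ and letting $n\to\infty$ gives $\mathbb EN\le2I/(\lambda\Delta)$. ∎

### G. Proof of Theorem 3

*The instance.* Let $v_0,\dots,v_d\in\mathbb R^d$ be unit vectors with pairwise inner products $-1/d$. They sum to zero. A state is $(l,s)$, where $l\in\{1,\dots,r\}$ and $0\le s_1\le\dots\le s_d\le1$. Put $s_0=-\infty$ and $s_{d+1}=\infty$, and call $(s_j,s_{j+1})$ *piece $j$*. Let

$$\psi_j(z)=\max\{0,\min(z-s_j,\ s_{j+1}-z)\}.$$

On $\mathcal U=\{|u|\le\frac12\}$, define

$$J=\tfrac12|u|^2,\qquad g_\theta=-1-\Big\langle u,\sum_j\psi_j(\theta_l)v_j\Big\rangle.$$

Every plan is safe. For $d=1$, with $v_1=1$, we have $g_\theta=-1-u(\theta_l-s_1)$.

*The available corrections.* Fix $l$ and the robot's policy. Label each $s$ with an index $j$ that maximizes $\langle v_j,u\rangle$, where $u$ is the plan at $(l,s)$. The maximum is nonnegative, and it is positive if $u\ne0$. So $-v_j$ is the direction of a permitted correction. If $\theta_l$ lies in a piece $k\ne j$, then

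$$\langle-v_j,-\nabla B\rangle=\langle v_j,u\rangle+\frac{\gamma\,\psi_k(\theta_l)}{d\,|g_\theta|}>0,$$

and $\theta$ approves it.

Identify $s$ with the vector of lengths of its pieces within $[0,1]$, a point of a $d$-simplex. There are two cases.

1. Some $s$ is labeled with a piece of length zero. Its correction is approved by almost every $\theta$.
2. Otherwise the labeling satisfies the boundary condition of Sperner's lemma. A fine triangulation then yields states $s^{(0)},\dots,s^{(d)}$, within $\rho$ of one another in each coordinate, such that $s^{(j)}$ has label $j$.

*The user.* Let $\rho\le\frac14$. Draw the center $\theta^*$ of $\bar\Theta_H$ uniformly from $[\rho,1-\rho]^r$, and put $z=\theta^*_l$. In case 1 the user gives the correction found there.

In case 2, let $k$ be the piece of $s^{(0)}$ containing $z$, with any fixed convention at endpoints. The user draws $j=k$ with probability $\eta$ and each other index with probability $(1-\eta)/d$. The user then gives the correction $-v_j$ at $(l,s^{(j)})$.

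Call a case-2 round a *hit* if $z$ is within $2\rho$ of a coordinate of $s^{(0)}$. Without a hit, $[z-\rho,z+\rho]$ lies in piece $k$ of every $s^{(j)}$, so the whole ball approves whenever $j\ne k$. A user who ends the session at the first hit therefore obeys (H2).

We bound the probability of a hit in the process that never ends, after fixing the robot's random seed. Averaging then gives one center for which the bound holds.

(a) Write $D=D(\eta\|p)$ and fix $\varepsilon\in(0,1)$. For each $l=1,\dots,r$ in turn, run a phase of $n=\lfloor(1-\varepsilon)\ln(1/\rho)/D\rfloor$ rounds. At the start of phase $l$, the coordinate $z$ is independent of the history.

Compare with the process in which $j$ is drawn uniformly during this phase. There $z$ stays independent of the history, so each round is a hit with probability at most $8d\rho$.

In each case-2 round, the likelihood ratio $\Lambda$ of the true process to the comparison process is multiplied by $\eta/p$ if $j=k$, and by $(1-\eta)/(1-p)$ otherwise. Under the true process, the logarithms of these factors are independent and identically distributed with mean $D$. By the strong law of large numbers, $\Lambda\le e^{(1+\varepsilon)Dn}$ throughout the phase with probability $1-o(1)$, uniformly over rules. A change of measure in each round gives

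$$\mathbb P(\text{hit in phase }l)\le o(1)+8d\rho\,n\,e^{(1+\varepsilon)Dn}\le o(1)+8dn\rho^{\varepsilon^2}=o(1).$$

Thus $N\ge rn$ with probability $1-o(1)$. Since $I=r\ln(1/\rho)+O_r(1)$ and $\varepsilon$ is arbitrary, (a) follows.

(b) Use only $l=1$. When $\eta=p$, the index $j$ is uniform, so $\mathbb P(N\ge n)\ge1-8d\rho n$. Sum the positive parts over $n\ge1$.

(c) Use $l=1$, draw $j$ uniformly, and continue through hits. Call a case-2 round *suspect* if it is a hit or $j=k$. The user ends the session just before the $(L+1)$st suspect correction, and so obeys (H3).

For $\rho\le p/(8d)$, each round is suspect with probability at most $2p$. By Markov's inequality, the first $\lfloor L/(4p)\rfloor$ rounds contain at most $L$ suspect rounds with probability at least $\frac12$. ∎

### H. Proof of Theorem 4

Take $\gamma=1$, $\mathcal U=[-r,r]$, states $x\in[2-r/2,\infty)^r$, and

$$J=u^2/2,\qquad g^j_\theta=u+\theta_j-x_j\quad(j=1,\dots,r).$$

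Suppose the robot runs $\pi_{\hat\theta}$. For $R\ge2$, its plan at the state $x_j=\hat\theta_j+R-r/R$ is $u=-r/R$. This plan is safe for every $\theta=\hat\theta+\delta\in\Theta_0$, and

$$R^2\,\partial_uB(x,u,\theta)=\sum_j\Big(\delta_j+\frac{\delta_j^2}{R-\delta_j}\Big).\tag{3}$$

Let $\rho\le\frac14$ and $\sigma=\sqrt r\rho$. Choose $M=\Omega_r(\rho^{-(r-1)/2})$ centers in $[\frac14,\frac34]^r\cap\{\sum_j\theta_j=r/2\}$, pairwise more than $8\sqrt\sigma$ apart. On the ball of radius $\rho$ about any center, $|\sum_j\theta_j-r/2|\le\sigma$. The user responds as follows.

- If $\sum_j\hat\theta_j>r/2+2\sigma$, then $\sum_j\delta_j<-\sigma$ on every ball. With $R=2+r/\sigma$, expression (3) is negative there. The user gives the correction $+1$, which every ball approves.
- Otherwise $\sum_j\delta_j\ge-3\sigma$ on every ball. With $R=2$, expression (3) is at least $|\delta|^2/3-3\sigma$. The user gives the correction $-1$, which is approved by every ball whose center is more than $4\sqrt\sigma$ from $\hat\theta$.

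Draw the true center uniformly, and end the session when it is within $4\sqrt\sigma$ of $\hat\theta$. Until then the responses do not depend on the center, and each round comes this close to at most one center. Hence $\mathbb EN\ge(M-1)/2$, and some fixed center attains this bound. ∎
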